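\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\no}[1]{{:}#1{:}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\id}{id}

\newtheorem{theorem}{Theorem}[section]
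\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[The Bell state phenomenon with varying dimensions]{The Bell state phenomenon with three varying dimensions: uniform bounds and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the image of a Bell state under a Haar random channel tensored with its conjugate. The input has dimension $d$, and the output and environment have dimensions $k$ and $n$ in either order, with $2\le k\le n$ and $d<kn$.

Collins and Nechita found the limiting spectrum when $k$ is fixed and $d$ is proportional to $n$. We bound the error in their formula uniformly in $d,k,n$. As $n\to\infty$, the relative error tends to zero in probability if and only if $k/n\to0$.

Assuming that $k\to\infty$ and $\min(d,kn-d)\,n/k\to\infty$, we find, in probability, the limiting shape and both edges of the spectrum below the largest eigenvalue. Under the same assumptions, we show that the largest eigenvalue undergoes a phase transition at $d^3k=4n$.
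\end{abstract}

\maketitle

\section{Introduction, results \& plan}

Many counterexamples to the additivity of minimum output entropies rest on one observation: a Bell state, sent through a channel and its complex conjugate, produces an output with a large eigenvalue \cite{HW,Has}. For Haar random channels, Collins and Nechita turned this estimate into a description of the whole spectrum, known as the Bell state phenomenon. Let the channel come from a random isometry $\C^d\to\C^k\otimes\C^n$, and put $t=d/(kn)$. By \cite[Theorems 6.3 and 6.5]{CN1}, if $k$ and $t$ are fixed and $n\to\infty$, the output eigenvalues $\lambda_1\ge\dots\ge\lambda_{k^2}$ converge almost surely to
\begin{equation}\label{eq:gamma}
\gamma_1=t+\frac{1-t}{k^2},\qquad \gamma_2=\dots=\gamma_{k^2}=\frac{1-t}{k^2}.
\end{equation}

With $k$ fixed, this theorem has been extended to other inputs \cite{CFN}, to tensor powers \cite{FN} and to another ensemble of channels \cite{LLNW}. It is also an ingredient of the almost one bit violation of \cite{BCN}. When the three dimensions grow proportionally, $\lambda_1\sim t$ and the other eigenvalues follow a Marchenko--Pastur law \cite{CN3,CN4}. For channels $\M_d(\C)\to\M_d(\C)$ whose environment grows as a power of $d$, the leading order of the moments is computed in \cite[Proposition 4.1]{CN4}. Once the environment has dimension of order $d^2$ or more, it is that of the maximally mixed state. Related singular value problems are treated in \cite{AN,GJN}. To our knowledge, no earlier result covers arbitrary triples $(d,k,n)$ or locates the point at which the large eigenvalue merges with the others.

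We address both questions. The nonzero spectrum is symmetric in $k$ and $n$, so we assume $2\le k\le n$, and $1\le d<kn$. Set
\begin{equation}\label{eq:par}
N=kn,\quad m=d(1-t),\quad \eta=(1-2t)\sqrt{\frac n{km}},\quad w=\frac{1-t}{N}\,(1+|\eta|),\quad \kappa=\frac{d^3k}{n}.
\end{equation}
The number $m$ lies between $\frac12\min(d,N-d)$ and $\min(d,N-d)$, and $m\ge3/4$.

Our first result (Theorem \ref{thm:uniform}) has no further assumption: $\max_i|\lambda_i-\gamma_i|$ is $O(w)$ in every $L^p$, $p<\infty$, with constants that depend only on $p$. This contains the theorem of \cite{CN1} and gives it a rate. The order $w$ is optimal when $k\to\infty$. As $n\to\infty$, formula \eqref{eq:gamma} holds with vanishing relative error, in probability, exactly when $k/n\to0$ (Corollary \ref{cor:iff}).

The finer results are limits in probability, under the hypothesis
\begin{equation}\label{eq:H}
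k\to\infty\quad\text{and}\quad mn/k\to\infty.\tag{H}
\end{equation}
Theorem \ref{thm:bulk} gives the limiting distribution and the two edges of $\lambda_2,\dots,\lambda_{k^2}$ on the scale $w$. Theorem \ref{thm:threshold} shows that, if $\kappa$ has a limit, then $\lambda_1$ stays apart from $\lambda_2$ on this scale if and only if the limit exceeds $4$. For channels $\M_d(\C)\to\M_d(\C)$ with $d\to\infty$, the large eigenvalue therefore survives until the environment reaches dimension $d^4/4$.

Section \ref{sec:back} collects the background. Section \ref{sec:fock} sets up a Fock space model for polynomials in a Haar unitary, and Section \ref{sec:exp} expands the output state in that model. The uniform bound and the lower spectrum are treated in Section \ref{sec:conj}, and the largest eigenvalue in Section \ref{sec:bell}.

\section{Background on unitary integrals, wires and channels}\label{sec:back}

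We write $\tr$ for the normalized trace and $\|\cdot\|_2$ for the unnormalized Hilbert--Schmidt norm. In Sections \ref{sec:back}--\ref{sec:exp}, the letter $C$ and the constants in $O(\cdot)$ are universal.

\subsection{The Weingarten function}
Let $U$ be a Haar unitary of size $N\ge p$. The Weingarten formula \cite{CS} reads
\begin{equation}\label{eq:wg}
\E\prod_{l=1}^pU_{u_lz_l}\ol U_{u'_lz'_l}=\sum_{\sigma,\tau\in\mathcal S_p}\Wg(\tau\sigma^{-1})\prod_{l=1}^p\delta_{u_lu'_{\sigma(l)}}\delta_{z_lz'_{\tau(l)}},
\end{equation}
where $\Wg$ is the convolution inverse of $\sigma\mapsto N^{\#\sigma}$ and $\#\sigma$ counts cycles. Monomials with unequal numbers of factors $U$ and $\ol U$ have mean zero.

\begin{lemma}\label{lem:wg}
If $2p^2\le N$, then $\sum_\sigma|N^p\Wg(\sigma)-\delta_{\sigma,\id}|\le p^2/N$.
\end{lemma}

\begin{proof}
Write $N^{\#\sigma-p}=\delta_{\sigma,\id}+\phi(\sigma)$. Then
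\[
\|\phi\|_{\ell^1}=\prod_{i<p}(1+i/N)-1\le e^{p^2/(2N)}-1\le \frac{2p^2}{3N}\le\frac13 .
\]
Summing the Neumann series gives the claim.
\end{proof}

\subsection{Norms of wire diagrams}
A wire diagram is a linear map between tensor products of spaces with fixed bases, in which the legs are joined in pairs. A wire may carry a matrix $G$, and it is \emph{plain} if $G=I$. It is a \emph{cup} if it joins two outputs, a \emph{cap} if it joins two inputs, and a \emph{through wire} otherwise. The diagram is a tensor product over its wires, so its norm is the product of the following factors:
\[
\|G\|_2\ \text{ for a cup or cap},\qquad \|G\|\ \text{ for a through wire},\qquad |\Tr G|\ \text{ for a closed loop}.
\]
On three legs of dimension $n_0$, let $E_{12}$ be the Bell projector on the first two, and let $E^G_{13}$ project on the cup that carries $G$ between the first and the third. A cap and a cup with one common leg form a through wire. Hence
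\begin{equation}\label{eq:cup}
\|E_{12}E^G_{13}\|=\frac{\|G\|}{\sqrt{n_0}\,\|G\|_2},\qquad\text{which is $1/n_0$ for a plain cup.}
\end{equation}

\subsection{Conjugate random channels}
Let $U$ be Haar distributed on $\C^k\otimes\C^n$ and let $V$ consist of its first $d$ columns. Then $P=VV^*=UP_0U^*$, where $P_0$ is a diagonal projection. Put
\[
\Phi(G)=\Tr_n(VGV^*),\qquad Z=[\Phi\otimes\ol\Phi](\proj{\omega_d}),
\]
where $\omega_d$ is the normalized Bell vector and $\ol\Phi$ is defined by $\ol V$. Since the input is pure, tracing out $\C^k$ instead, as in \cite{CN1}, gives the same nonzero eigenvalues.

The indices $i,j$ refer to $\C^k$, the indices $x,y$ to $\C^n$, and $z$ to columns of $U$. We write $\ket G=\sum G_{ij}e_i\otimes e_j$, $\omega=\omega_k$, $E=\proj{\omega}$ and $e=\proj{\omega_n}$. The vector $(V\otimes\ol V)\omega_d$ has coordinates $d^{-1/2}P_{ix,jy}$. Therefore
\begin{equation}\label{eq:real}
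dZ=M(P)M(P)^*,\qquad\text{where }M(G)_{ij,xy}=G_{ix,jy}.
\end{equation}

\section{Fock space model}\label{sec:fock}

\subsection{Normally ordered diagrams}
A \emph{particle} is a copy of $\A=\C^N\otimes\C^N$. It has a row leg, made of a $k$-leg and an $n$-leg, and a column leg. We use the bosonic Fock space with two species,
\[
\F=\bigoplus_{r,s\ge0}\F_{r,s},\qquad \F_{r,s}=\Sym^r\A\otimes\Sym^s\A,
\]
and its creation operators $\sa^*_{uz},\sfb^*_{uz}$. For a polynomial expression $Y$ in $U$ and $\ol U$, the operator $\no Y$ is obtained by substituting
\[
U_{uz}\mapsto N^{-1/2}(\sa^*_{uz}+\sfb_{uz}),\qquad \ol U_{uz}\mapsto N^{-1/2}(\sfb^*_{uz}+\sa_{uz})
\]
and moving all creation operators to the left. For an integer $q\ge1$, let $\|\cdot\|_{(q)}$ be the norm of an operator restricted to vectors with at most $q$ particles, and put
\[
\eps_q=q^4/k .
\]

Let $\st:\H\otimes\A^{\otimes j_-}\to\H'\otimes\A^{\otimes j_+}$ be linear, where $j_\pm\le4$ and each particle is assigned a species. Denote by $\Op(\st):\H\otimes\F\to\H'\otimes\F$ the normally ordered operator with coefficients $\st$ that annihilates $j_-$ particles and creates $j_+$. On each $\F_{r,s}$ it is $\st\otimes\id$ followed by symmetrization, multiplied by the square root of a particle number for each creation or annihilation. Thus
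\begin{equation}\label{eq:crude}
\|\Op(\st)\|_{(q)}\le Cq^4\|\st\| .
\end{equation}

The factor $q^4$ can often be avoided. A \emph{creation diagram} is a multiple of a wire diagram with $j_-=0$; all legs have dimension $k$, $n$ or $N$. It is \emph{anchored} if every particle is joined by a plain cup either to a leg of $\H'$, or to a particle that is so joined to $\H'$.

\begin{lemma}\label{lem:anchor}
Let $\st_1,\st_2$ be creation diagrams with the same $\H'$. Then $\Op(\st_1)^*\Op(\st_2)$ is a sum of normally ordered terms, one for each partial matching of their particles that respects species. If a plain cup of $\st_1$ and a plain cup of $\st_2$ are glued at exactly one end, the term is $O(\eps_q\|\st_1\|\|\st_2\|)$ in the norm $\|\cdot\|_{(q)}$. In particular, if $\st$ is anchored,
\[
\|\Op(\st)^*\Op(\st)-\st^*\st\|_{(q)}\le C\eps_q\|\st\|^2 .
\]
\end{lemma}

\begin{proof}
The expansion is Wick's theorem. The coefficients of a term are $(\st_1\otimes\id)^*\Sigma(\st_2\otimes\id)$, where $\Sigma$ is a permutation of particles determined by the matching. If two cups share exactly one end, \eqref{eq:cup} bounds the norm of this map by $\|\st_1\|\|\st_2\|/k$, and \eqref{eq:crude} applies.

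Let $\st$ be anchored, and consider a matching in which no two plain cups share exactly one end. Every particle joined to $\H'$ must be matched with itself. The same then holds for the particles joined to these. Only the identity matching remains, and it gives $\st^*\st$.
\end{proof}

\subsection{Traceless tensors}
On $\A^{\otimes r}\otimes\A^{\otimes s}$, consider the $2rs$ Bell projectors $E_\epsilon$ that join the row legs, or the column legs, of two particles of different species. A tensor is \emph{traceless} if all of them annihilate it. Let $\Pi$ be the projection on traceless tensors; it commutes with symmetrization. Let $\T_q\subset\F$ consist of the traceless vectors with at most $q$ particles. Let $\P_q\subset L^2(\mathcal U(N))$ consist of the polynomials of degree at most $q$ in $U,\ol U$. For traceless $f\in\F_{r,s}$, put
\[
\iota f=\sqrt{\frac{N^{r+s}}{r!\,s!}}\ \sum f_{\alpha_1\dots\alpha_r,\beta_1\dots\beta_s}\,U_{\alpha_1}\cdots U_{\alpha_r}\ol U_{\beta_1}\cdots\ol U_{\beta_s},
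\]
where each index is a pair (row, column).

\begin{lemma}\label{lem:traceless}
We have $\iota(\T_q)=\P_q$. If $2(r+s)\le N$, then $1-\Pi\le2\sum_\epsilon E_\epsilon$ on $\A^{\otimes r}\otimes\A^{\otimes s}$.
\end{lemma}

\begin{proof}
Every tensor is a traceless tensor plus elements of the ranges of the $E_\epsilon$. By unitarity of $U$, the latter define polynomials of lower degree. The first claim follows by induction.

Let $\Gamma=\sum E_\epsilon$. Projectors on disjoint legs have a positive product. Each $E_\epsilon$ shares a leg with at most $r+s$ others, and for these \eqref{eq:cup} gives
\[
|\langle f,E_\epsilon E_{\epsilon'}f\rangle|\le N^{-1}\|E_\epsilon f\|\,\|E_{\epsilon'}f\|.
\]
Hence $\Gamma^2\ge(1-(r+s)/N)\Gamma$, and the nonzero eigenvalues of $\Gamma$ are at least $1/2$.
\end{proof}

\subsection{Comments on related methods}
The idea of bounding a Gaussian matrix through its action on the low degrees of a Fock space is developed in \cite{BKNPW}, together with the inequality behind Lehner's formula \cite{Leh} that we use in \eqref{eq:lehner}. Approximate Cuntz relations are made exact in an ultraproduct in \cite{Shl}. Centered Haar moments are compared with Gaussian ones in \cite{BC}, and the near orthogonality of Bell projectors is used in \cite{FN}. Here we need a comparison between the Haar and Gaussian models that loses no constant factor for any value of $t$. Restricting to traceless tensors provides one (Proposition \ref{prop:transfer}).

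\section{Expansion of the output state}\label{sec:exp}

\subsection{An exact decomposition}
Put $v=t(1-t)=m/N$, $J=P_0-tI$ and $Q=UJU^*$. Then
\[
\Tr J=0,\qquad J^2=(1-2t)J+vI,\qquad \|J\|_2^2=m,\qquad \|J\|\le1\le\sqrt{2m}.
\]
Let $F$ be the flip on $\C^N\otimes\C^N$, and define
\begin{gather*}
K=J\otimes J-\alpha(J\otimes I+I\otimes J)\Big(F-\frac2N\Big)-\beta\Big(F-\frac1N\Big),\\
\alpha=\frac{(1-2t)N}{N^2-4},\qquad \beta=\frac{vN}{N^2-1}.
\end{gather*}
One checks that $\Tr_2K=0$ and $\Tr_2(KF)=J^2-(1-2t)J-vI=0$. Since $K$ commutes with $F$, all four contractions of a row index of $K$ with a column index vanish.

Define a linear map $\Z$ by $\Z(G\otimes G')=M(G)(1-e)M(G'^*)^*$, that is,
\begin{equation}\label{eq:pattern}
\Z(G\otimes G')_{ij,i'j'}=\sum_{x,y}G_{ix,jy}G'_{j'y,i'x}-\frac1n\sum_{x,y}G_{ix,jx}G'_{j'y,i'y}.
\end{equation}
Our basic random matrices are
\begin{gather*}
S=v^{-1/2}\Tr_nQ,\qquad S_1=S\otimes I,\qquad S_2=I\otimes\ol S,\\
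X=v^{-1}\Z\big(U^{\otimes2}KU^{*\otimes2}\big),\qquad H=X+\eta(S_1+S_2).
\end{gather*}

\begin{lemma}\label{lem:dec}
The matrix $X$ is self-adjoint, and with $\rho=d/(1-t)$,
\begin{equation}\label{eq:dec}
\widehat Z:=\frac N{1-t}(Z-\gamma_2I)=\rho\proj{\omega+\zeta}+H+\Delta .
\end{equation}
Here $\zeta\perp\omega$, $\rho\|\zeta\|^2=\frac kn\tr S^2$ and $\|\Delta\|\le C(1+\|S\|)/N$.
\end{lemma}

\begin{proof}
Since $M(I)(1-e)=0$, formula \eqref{eq:real} gives
\[
dZ=\frac1n\proj{\Tr_nP}+\Z(Q\otimes Q).
\]
We have $\Tr_nP=tnI+\sqrt vS$ and $\Tr S=0$. So the first term is $v\rho\proj{\omega+\zeta}$ with $\zeta=\sqrt v\,\ket S/(tn\sqrt k)$, which has the stated properties.

By \eqref{eq:pattern}, $\Z$ vanishes on $G\otimes I$ and on $I\otimes G$, and
\[
\Z((G\otimes I)F)=\Big(n-\frac1n\Big)\Tr_nG\otimes I,\qquad \Z((I\otimes G)F)=\Big(n-\frac1n\Big)I\otimes(\Tr_nG)^{\mathsf T}.
\]
The definition of $K$ and the identity $\eta=(1-2t)/(k\sqrt v)$ now yield
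\[
v^{-1}\Z(Q\otimes Q)=X+\eta\,\frac{N^2-k^2}{N^2-4}(S_1+S_2)+\frac nk\,\frac{N^2-k^2}{N^2-1}I .
\]
This shows that $X=X^*$. As $|\eta|\le2\sqrt N/k$, the two coefficients are $\eta+O(1/N)$ and $n/k+O(1/N)$. Finally, $\widehat Z=(d/v)Z-(n/k)I$.
\end{proof}

\subsection{The creation operators}
Write $J_z$ for the diagonal entries of $J$. Define matrices of operators on $\F$ by
\begin{align*}
(L_1)_{ij,i'j'}&=\frac{\delta_{jj'}}{\sqrt{Nm}}\sum_{x,z}J_z\sa^*_{ix,z}\sfb^*_{i'x,z},&
(L_2)_{ij,i'j'}&=\frac{\delta_{ii'}}{\sqrt{Nm}}\sum_{y,z}J_z\sfb^*_{jy,z}\sa^*_{j'y,z},\\
A_{ij,xy}&=\frac1{k\sqrt m}\sum_zJ_z\sa^*_{ix,z}\sfb^*_{jy,z},&
B_{xy,i'j'}&=\frac1{n\sqrt m}\sum_zJ_z\sfb^*_{i'x,z}\sa^*_{j'y,z},
\end{align*}
and put $T=AB$ and $R=A(1-e)A^*$. Clearly $L_1L_2=L_2L_1$. The symbol $\approx$ will mean equality up to $O(\eps_q)$ in the norm $\|\cdot\|_{(q)}$.

\begin{lemma}\label{lem:rel}
These operators have the following properties.
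\begin{enumerate}
\item $W^*W\approx1$ for $W\in\{L_1,L_2,A,B,T\}$.
\item $EL_i\approx0$, $ET\approx0$, $eB\approx0$, and $L_1^*L_2\approx L_2L_1^*+E$.
\item $\|L_i^*T\|_{(q)}\le m^{-1}+C\eps_q$.
\item If $q$ is fixed and $k\to\infty$, then $\|(1-\Pi)W\Pi\|_{(q)}\to0$ for $W\in\{L_1,L_2,T\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The five diagrams are anchored, and they are normalized to be isometries. Apply Lemma \ref{lem:anchor}.

(2) In the first three products, the Bell projector shares exactly one leg with a plain cup. Use \eqref{eq:cup} and \eqref{eq:crude}. In $L_1^*L_2$, the empty matching gives $L_2L_1^*$ and the complete matching gives $(Nm)^{-1}nm\proj I=E$. The other two matchings glue the $n$-cups at exactly one end.

(3) By Lemma \ref{lem:anchor}, the only matching that matters in $L_1^*T$ pairs the two particles of $L_1$ with the particles of $T$ labelled $ix$ and $i'x$. It gives $m^{-1}L_2$ with $J$ replaced by $J^3$. This diagram is anchored, and $\|J^3\|_2\le\sqrt m$. The case of $L_2$ is symmetric.

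(4) Let $\st$ be the diagram of $W$ and let $g$ be a traceless unit vector. By Lemma \ref{lem:traceless}, it suffices to show that $\|E_\epsilon(\st\otimes\id)g\|=O(1/k)$ for every $\epsilon$. This quantity vanishes unless $\epsilon$ involves a new particle.

Suppose that $\epsilon$ joins rows. The $n$-leg of the new particle lies on a cup shared with another new particle. If $\epsilon$ does not join these two, \eqref{eq:cup} gives a factor $1/n$. If it does, one of their $k$-legs lies on a cup to an output leg, which gives $1/k$.

Suppose that $\epsilon$ joins columns. The column of the new particle lies on a cup carrying $J$. If $\epsilon$ closes this cup, we get $\Tr J=0$. Otherwise \eqref{eq:cup} gives at most $(Nm)^{-1/2}$.
\end{proof}

\begin{proposition}\label{prop:normal}
In the norm $\|\cdot\|_{(q)}$,
\begin{align*}
\no{S_i}&=L_i+L_i^*+O\big(\sqrt{k/(nm)}+\eps_q\big),\\
\no X&=T+T^*+\frac knR+O\big(m^{-1/2}+\eps_q\big).
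\end{align*}
On vectors without particles, both errors are $O(1/k)$.
\end{proposition}

\begin{proof}
Besides $L_i$ and $L_i^*$, the operator $\no{S_i}$ has two mixed terms. If the factor carrying the output index creates, the term is $(Nm)^{-1/2}\Op(\st)J\Op(\st)^*$, with $\st$ anchored and of norm $\sqrt k$. The other mixed term has coefficients of norm at most $(Nm)^{-1/2}$. Lemma \ref{lem:anchor} and \eqref{eq:crude} give the first formula.

For $X$, we first replace $K$ by $J\otimes J$. The first sum in \eqref{eq:pattern} becomes
\[
v^{-1}\sum U_{ix,z}J_z\ol U_{jy,z}\ \ol U_{i'x,z'}J_{z'}U_{j'y,z'} .
\]
Number its four factors from left to right. Each of the sixteen normally ordered terms has the prefactor $1/(Nm)$. The $J$-wires join $1$ to $2$ and $3$ to $4$. Each contributes at most $\sqrt{2m}$ to the norm of the coefficients, and at most $1$ if it is a through wire. The row wires of the pair $(1,3)$, and likewise those of $(2,4)$, contribute:
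\begin{itemize}
\item $\sqrt N$, if both factors create or both annihilate;
\item $k\le\sqrt N$, if the first creates and the second annihilates;
\item $1$, if the first annihilates and the second creates.
\end{itemize}
A term with a pair of the last kind has coefficients of norm $O(N^{-1/2})$, so it is $O(\eps_q)$.

Nine terms remain. The three in which the two pairs behave identically are $T$, $T^*$ and $\frac knAA^*$. In each of the other six, some $J$-wire is a through wire. Cutting all through wires writes such a term as $\Op(\st_1)\Op(\st_2)^*$, with $\|\st_1\|\|\st_2\|=O(m^{-1/2})$. Both diagrams are anchored, because no pair is of the last kind. By Lemma \ref{lem:anchor}, these terms are $O(m^{-1/2}+\eps_q)$.

In the second sum of \eqref{eq:pattern}, the $n$-wires join $1$ to $2$ and $3$ to $4$. The rows of $(1,2)$ contribute $k\sqrt n$ if both factors create, and at most $\sqrt n$ otherwise. The same holds for $(3,4)$, with annihilation in place of creation. So one term is $-\frac knAeA^*$, and the others have coefficients of norm $O(1/n)$.

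It remains to restore $K$. However the four legs of $K-J\otimes J$ are divided into inputs and outputs, its norm is at most
\begin{equation}\label{eq:K}
C\big(|\alpha|\sqrt{Nm}+\beta N\big)\le Cm/k .
\end{equation}
The rows contribute at most $2N$, so this correction is $O(\eps_q)$.

For the last assertion, note that each error term not bounded by $C\eps_q$ contains an annihilation operator.
\end{proof}

\subsection{Comparison with the Haar measure}
Let $\M$ be the space of $k^2\times k^2$ matrices, with scalar product $\tr(G^*G')$. Matrices act on it by left multiplication, and $\iota$ extends to $\M\otimes\T_q$.

\begin{proposition}\label{prop:transfer}
Assume $2(q+2)^2\le N$. For $f,g\in\M\otimes\T_q$ and $Y\in\{S_1,S_2,X\}$,
\begin{align*}
|\langle\iota f,\iota g\rangle-\langle f,g\rangle|&\le \frac{q^2}N\|f\|\|g\|,\\
|\langle\iota f,Y\iota g\rangle-\langle f,\no Y\,g\rangle|&\le C\eps_q\|f\|\|g\|.
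\end{align*}
\end{proposition}

\begin{proof}
We treat the first inequality as the case $Y=I$. Let $j\in\{0,1,2\}$ be the number of factors $U$ in $Y$. Take $f$ and $g$ of types $(r',s')$ and $(r,s)$. Both scalar products vanish unless the integrand has equally many factors $U$ and $\ol U$, say $p\le q+2$. In that case \eqref{eq:wg} gives
\[
\langle\iota f,Y\iota g\rangle=\frac1{\sqrt{r!s!r'!s'!}}\sum_{\sigma,\tau\in\mathcal S_p}N^p\Wg(\tau\sigma^{-1})\,\Theta(\sigma,\tau).
\]
Here $\Theta(\sigma,\tau)$ is the contraction of $\ol f$, $Y$ and $g$ in which rows are paired by $\sigma$ and columns by $\tau$, and $Y$ carries the prefactor $(Nm)^{-j/2}$.

Call a pairing \emph{admissible} if it never joins two factors from the same one of these three groups. The tensors $f$, $g$, $J$ and $K$ have no nonzero contractions. Hence $\Theta(\sigma,\tau)=0$ unless $\tau$ is admissible and $\sigma$ has no pair inside $f$ or inside $g$. By Wick's theorem, replacing $N^p\Wg(\tau\sigma^{-1})$ by $\delta_{\sigma\tau}$ gives exactly $\langle f,\no Y\,g\rangle$. We estimate the difference in two steps.

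\emph{Counting the pairings.} There are at most $4^j$ ways to choose which factors of $Y$ are paired with $g$. This choice fixes the numbers $r_0,s_0$ of pairs of each species between $f$ and $g$. It leaves
\[
\frac{r!s!r'!s'!}{r_0!s_0!}\le q^j\sqrt{r!s!r'!s'!}
\]
admissible pairings $\tau$.

\emph{Bounding one term.} We have $\Theta(\sigma,\tau)=(Nm)^{-j/2}\langle f,(\mathsf r_\sigma\otimes\mathsf c_\tau)g\rangle$, where $\mathsf r_\sigma$ acts on $\M$ and the rows, and $\mathsf c_\tau$ acts on the columns. For $Y=I$, both maps are permutations. For $Y=S_i$, we have $\|\mathsf r_\sigma\|\le n\sqrt k$ and $\|\mathsf c_\tau\|\le\sqrt{2m}$.

For $Y=X$, we have $\|\mathsf c_\tau\|\le Cm$ by \eqref{eq:K}. Suppose that $\sigma$ has $h\le2$ pairs inside $X$. In either diagram of \eqref{eq:pattern}, the $n$-wires contribute at most $n^{1+h/2}$. The $4-h$ wires of dimension $k$ coming from $X$ form no loop, so they contribute at most $k^{2-h/2}$. Thus $\|\mathsf r_\sigma\|\le2n^2k$.

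In all cases $|\Theta|\le Cn\|f\|\|g\|$. By Lemma \ref{lem:wg}, the difference is at most
\[
Cq^2\,\frac{(q+2)^2}N\,n\,\|f\|\|g\|\le C\eps_q\|f\|\|g\|.
\]
For $Y=I$, we have $p\le q$ and the same count gives $q^2N^{-1}\|f\|\|g\|$. Admissible pairings exist only if $|r-r'|\le j$ and $|s-s'|\le j$, so the estimates extend to arbitrary $f$ and $g$.
\end{proof}

\section{Conjugate channels in arbitrary dimensions}\label{sec:conj}

\subsection{A uniform bound}
Recall the notation \eqref{eq:gamma} and \eqref{eq:par}.

\begin{theorem}\label{thm:uniform}
For each $1\le p<\infty$ there is a constant $C_p$ such that, for all $2\le k\le n$ and $1\le d<kn$,
\[
\Big(\E\max_{1\le i\le k^2}|\lambda_i-\gamma_i|^p\Big)^{1/p}\le C_p\,w .
\]
In particular, if $k$ is fixed and $t$ tends to a point of $(0,1)$, then almost surely $\max_i|\lambda_i-\gamma_i|=O(n^{-1+\delta})$ for every $\delta>0$.
\end{theorem}

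\begin{proof}
Let $Y$ be a self-adjoint element of $\M\otimes\P_4$, and suppose that multiplication by $Y$, compressed to $\M\otimes\P_{4\ell}$, has norm at most $\Lambda$. The vectors $I,Y,\dots,Y^\ell$ belong to that space. Hence $\E\tr Y^{2\ell}\le\Lambda^{2\ell}$, and
\begin{equation}\label{eq:moment}
\E\|Y\|^{2\ell}\le k^2\Lambda^{2\ell}.
\end{equation}
Take $\ell=\lceil p+\log k\rceil$ and $q=4\ell$. Then $\eps_q$ is bounded in terms of $p$. If $2(q+2)^2\le N$, Lemma \ref{lem:rel}(1) and Propositions \ref{prop:normal} and \ref{prop:transfer} allow us to take $\Lambda=C_p$ for $Y=X$ and $Y=S_1$. Since $k\le\sqrt N$, only finitely many triples $(d,k,n)$ violate this condition. Therefore, in all cases,
\begin{equation}\label{eq:XS}
\E\|X\|^p+\E\|S\|^p\le C_p .
\end{equation}
The rank one term in \eqref{eq:dec} has eigenvalue $\rho+\frac kn\tr S^2$, and $(1-t)\rho/N=t$. Weyl's inequality gives
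\[
\max_i|\lambda_i-\gamma_i|\le\frac{1-t}N\big(\|X\|+2|\eta|\|S\|+\|S\|^2+\|\Delta\|\big),
\]
and the bound follows from \eqref{eq:XS}. In the last assertion $w=O(1/n)$. It suffices to apply Markov's inequality with $p>1/\delta$, and then the Borel--Cantelli lemma.
\end{proof}

\subsection{The limit space, optimality of the bound}
From now on, $(d,k,n)$ runs through a sequence. Suppose that $k\to\infty$, and put $\ell=\lceil\log^2k\rceil$ and $q=4\ell$. Fix a free ultrafilter. Let $\K$ be the closed subspace of the ultraproduct of the Hilbert spaces $\M\otimes\F$ spanned by the bounded sequences with at most $q+O(1)$ particles. A limit that does not depend on the ultrafilter is an ordinary limit.

Since $\eps_{q+j}\to0$ for each fixed $j$, the operators $L_i$, $T$, $R$, $E$, $\Pi$, $\no{S_i}$ and $\no X$ act boundedly on $\K$. By Lemma \ref{lem:rel}, $L_1,L_2,T$ are isometries there, $R$ is a projection, and
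\begin{equation}\label{eq:exact}
L_1L_2=L_2L_1,\qquad L_1^*L_2=L_2L_1^*+E,\qquad EL_i=ET=0,\qquad RT=T .
\end{equation}
If $m\to\infty$, then also $L_i^*T=0$. Let $\Omega$ be the identity matrix tensored with the vacuum. This unit vector is annihilated by $L_i^*$, $T^*$ and $R$. It is also annihilated by $E$, because $\tr E=k^{-2}$. Let $\W$ be the span of all words in $L_1,L_2,T$ applied to $\Omega$, including the empty word.

Let $Y$ be a real linear combination of $S_1,S_2,X$ with bounded coefficients, and let $Y_\infty$ be the operator induced by $\no Y$ on $\K$. If $\psi$ is a bounded sequence of traceless vectors with a bounded number of particles, Proposition \ref{prop:transfer} gives
\begin{equation}\label{eq:compress}
\iota^{-1}(Y\iota\psi)=\Pi\,\no Y\,\psi+o(1).
\end{equation}

\begin{lemma}\label{lem:mom}
If $Y_\infty^j\Omega\in\W$ for all $j\le p$, then $\iota^{-1}(Y^p)$ represents $Y_\infty^p\Omega$. Moreover, $\tr Y^p\to\langle\Omega,Y_\infty^p\Omega\rangle$ in $L^2$ along the ultrafilter.
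\end{lemma}

\begin{proof}
By Lemma \ref{lem:rel}(4), $\Pi$ fixes $\W$. The first claim follows from \eqref{eq:compress} by induction. The map $\Xi:G\mapsto(\tr G)I$ on $\M$ is a product of two Bell projectors, each joining an output leg of $G$ to an input leg of $G$. By \eqref{eq:cup} and \eqref{eq:crude}, $\Xi L_i=\Xi T=0$ on $\K$. So $\Xi\psi=\langle\Omega,\psi\rangle\Omega$ for $\psi\in\W$. Since $\Xi$ commutes with $\iota$, the second claim follows.
\end{proof}

For $i\ge2$, put $\tilde\lambda_i=(\lambda_i-\gamma_2)/w$. These are eigenvalues of $\widehat Z/(1+|\eta|)$.

\begin{proposition}\label{prop:width}
If $k\to\infty$, then $\liminf\mathbb P(\lambda_2-\lambda_{k^2}\ge w/2)>0$.
\end{proposition}

\begin{proof}
Let $Y=H/(1+|\eta|)$, and let $a$ be the limit of $|\eta|/(1+|\eta|)$ along the ultrafilter. The last assertion of Proposition \ref{prop:normal} gives
\[
Y_\infty\Omega=\pm a(L_1+L_2)\Omega+(1-a)T\Omega .
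\]
The vectors $L_1\Omega,L_2\Omega,T\Omega$ are orthonormal, by \eqref{eq:exact} and by counting particles. Lemma \ref{lem:mom} with $p=1$ shows that $\tr Y\to0$ in $L^2$ and that $\E\tr Y^2\to2a^2+(1-a)^2\ge2/3$.

By \eqref{eq:dec} and interlacing, all but at most two eigenvalues of $Y$ lie within $\|\Delta\|$ of $[\tilde\lambda_{k^2},\tilde\lambda_2]$. Hence
\[
\tr Y^2-(\tr Y)^2\le(\tilde\lambda_2-\tilde\lambda_{k^2}+2\|\Delta\|)^2+8\|Y\|^2/k^2 .
\]
Thus $\liminf\E(\tilde\lambda_2-\tilde\lambda_{k^2})^2\ge2/3$. The fourth moment is bounded by Theorem \ref{thm:uniform}, and the Paley--Zygmund inequality concludes the proof.
\end{proof}

\begin{corollary}\label{cor:iff}
Along any sequence with $2\le k\le n$, $1\le d<kn$ and $n\to\infty$, we have $\max_i|\lambda_i/\gamma_i-1|\to0$ in probability if and only if $k/n\to0$.
\end{corollary}

\begin{proof}
We have $k/n\le w/\gamma_2\le k/n+\sqrt{k/(nm)}$. Sufficiency follows from Theorem \ref{thm:uniform}. If $k/n$ is bounded below on a subsequence, then $k\to\infty$ on it and Proposition \ref{prop:width} applies.
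\end{proof}

\subsection{Shape and edges of the lower spectrum}
Let $\sfs_1,\sfs_2$ be classically independent standard semicircular variables, and let $\sfs$ be a standard semicircular variable free from the pair.

\begin{theorem}\label{thm:bulk}
Assume \eqref{eq:H}, and suppose that $k/n\to c$ and $|\eta|/(1+|\eta|)\to a$. Then $ac=0$. In probability, the empirical distribution of $\tilde\lambda_2,\dots,\tilde\lambda_{k^2}$ converges weakly to the following law $\nu$:
\begin{itemize}
\item if $c=0$, the law of $a(\sfs_1+\sfs_2)+(1-a)\sfs$;
\item if $c>0$, the centered Marchenko--Pastur law with density
\[
\frac{\sqrt{4-(x-c)^2}}{2\pi(1+cx)}\quad\text{on }[c-2,c+2].
\]
\end{itemize}
Moreover, $\tilde\lambda_2$ and $\tilde\lambda_{k^2}$ converge in probability to the largest and the smallest point of the support of $\nu$.
\end{theorem}

The laws for $c=0$ also arise in the central limit theorem for tensor products of free variables of Lancien, Oliveira Santos and Youssef \cite{LOY}. For $c>0$ and $d$ proportional to $n$, the weak convergence is due to \cite{CN3,CN4}.

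Our proof also shows that, under \eqref{eq:H}, the matrix $S$ is asymptotically standard semicircular and its extreme eigenvalues tend to $\pm2$. This matrix is a rescaling of $\Phi(I/d)-I/k$, whose semicircle law and extreme eigenvalues are studied in \cite{NU}.

We first treat the distribution and then the edges. Throughout, $Y=H/(1+|\eta|)$ and $b=1-a$.

\begin{proof}[Proof of the convergence of the distribution]
If $a>0$, then $n/(km)\ge\eta^2$ is eventually bounded below. Multiplying by $mn/k$ shows that $n/k\to\infty$, so $c=0$. If $a<1$, then $\eta$ is bounded. For each term of the sequence, either $|1-2t|\le1/2$ and $m\ge3N/16$, or $4\eta^2m^2\ge mn/k$. So in this case $m\to\infty$.

By Proposition \ref{prop:normal},
\[
Y_\infty=aD+b(T+T^*+cR),\qquad D=L_1+L_1^*+L_2+L_2^*,
\]
and $L_i^*T=0$ whenever $b>0$. We have absorbed the sign of $\eta$ into $L_1$ and $L_2$, which preserves all the relations.

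Suppose that $c>0$. Then $Y_\infty=T+T^*+cR$. The vectors $T^j\Omega$ are orthonormal, and on their span $Y_\infty$ is the Jacobi matrix with diagonal $(0,c,c,\dots)$ and off-diagonal entries $1$. Its spectral measure at $\Omega$ is $\nu$.

Suppose that $c=0$. Let $\phi$ be any vector with $L_1^*\phi=L_2^*\phi=E\phi=0$. By \eqref{eq:exact} and induction, $L_1^*L_2^j\phi=L_2^*L_1^j\phi=0$ for all $j$. So the vectors $L_1^iL_2^j\phi$ are orthogonal and have the same norm. On their span, $L_1,L_2$ and their adjoints act as the two shifts of $\ell^2(\mathbb N^2)$ and their adjoints. It follows that
\[
\langle\phi,f(D)\phi\rangle=\|\phi\|^2\,\E f(\sfs_1+\sfs_2)
\]
for continuous $f$. Taking $\phi=\Omega$ identifies the law of $Y_\infty$ when $b=0$. If $b>0$, we may also take any $\phi$ in the range of $T$, and we obtain
\begin{equation}\label{eq:free}
T^*f(D)T=\E f(\sfs_1+\sfs_2),\qquad T^*f(D)\Omega=0 .
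\end{equation}
By \eqref{eq:free}, a monomial in $D,T,T^*$ has zero expectation at $\Omega$ unless its letters $T^*,T$ form a well-bracketed sequence. In that case it is evaluated by removing the innermost brackets successively. This is the sum over non-crossing pairings that gives the mixed moments of $D$ and a semicircular variable free from it \cite[Lecture 14]{NS}. Hence $Y_\infty$ has law $\nu$ at $\Omega$.

In both cases, the same relations show that $Y_\infty^j\Omega\in\W$ for all $j$. By Lemma \ref{lem:mom}, all moments of $Y$ converge in $L^2$ to those of $\nu$. By \eqref{eq:dec}, the matrix $\widehat Z/(1+|\eta|)$ differs from $Y$ by a term of rank one and a term whose norm tends to zero. The weak convergence follows. The same argument applies to $S_1$, whose limit operator is $L_1+L_1^*$.
\end{proof}

\begin{proof}[Proof of the convergence of the edges]
Let $I_\nu$ be the convex hull of the support of $\nu$. We claim that it contains the spectrum of $Y_\infty$ on all of $\K$.

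If $c>0$, then $TT^*\le R\le1$. Therefore
\[
c+2\ \ge\ Y_\infty\ \ge\ \frac{(1+cT)(1+cT)^*-1}c\ \ge\ \frac{(1-c)^2-1}c=c-2 .
\]
If $c=0$ and $b=0$, the claim is just $\|D\|\le4$. If $c=0$ and $b>0$, take $u>4a$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lehner}
b(T+T^*)\le(u-aD)+b^2\,T^*(u-aD)^{-1}T .
\end{equation}
By \eqref{eq:free}, $Y_\infty\le u+b^2g(u)$, where $g$ is the Cauchy transform of the law of $a(\sfs_1+\sfs_2)$. We now use the following consequence of Biane's description of free convolution with a semicircle \cite{Bia}. If a compactly supported law has right endpoint $u_0$ and Cauchy transform $g$, its free convolution with the semicircle of variance $b^2$ has right endpoint $\inf_{u>u_0}(u+b^2g(u))$. This proves the upper bound. Changing the signs of $L_1,L_2,T$ proves the lower bound, and the claim follows.

The claim holds for every ultrafilter. So the numerical range of $\no Y$ on vectors with at most $q$ particles lies within $o(1)$ of $I_\nu$. By Proposition \ref{prop:transfer}, so does the numerical range of $Y$ on $\M\otimes\P_q$. Apply \eqref{eq:moment} to $Y$ minus the midpoint of $I_\nu$. Since $\ell/\log k\to\infty$, Markov's inequality shows that the spectrum of $Y$ lies within $o(1)$ of $I_\nu$, in probability.

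The rank one term in \eqref{eq:dec} is positive, so
\[
\lambda_{\min}(Y)-\|\Delta\|\le\tilde\lambda_{k^2}\le\tilde\lambda_2\le\lambda_{\max}(Y)+\|\Delta\| .
\]
The opposite bounds follow from the weak convergence. For $S_1$, we use $\|L_1+L_1^*\|\le2$ in the same way.
\end{proof}

\section{The threshold for the Bell phenomenon}\label{sec:bell}

\subsection{The largest eigenvalue}
Let $\xi\in\C^k\otimes\C^k$ be a unit eigenvector of $Z$ for $\lambda_1$, and recall that $\kappa=d^3k/n$. All limits of random variables in this section are in probability.

\begin{theorem}\label{thm:threshold}
Assume that $k\to\infty$.
\begin{enumerate}
\item We have $\lambda_2-\lambda_{k^2}=o(\lambda_1-\lambda_2)$ if and only if $\kappa\to\infty$.
\item If \eqref{eq:H} holds and $\kappa\to\infty$, then $|\langle\xi,\omega\rangle|\to1$ and
\[
\lambda_1=t+(1-t)\Big(\frac1{k^2}+\frac1{n^2}\Big)+o(w).
\]
\item If \eqref{eq:H} holds and $\kappa\to\kappa_0\in[0,\infty)$, then $\sqrt{dk^3n}\,(\lambda_2-k^{-2})\to4$, and
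\[
\Big(\sqrt{dk^3n}\,(\lambda_1-k^{-2}),\ |\langle\xi,\omega\rangle|^2\Big)\longrightarrow
\begin{cases}
(4,\ 0)&\text{if }\kappa_0\le4,\\[2pt]
\Big(\sqrt{\kappa_0}+\dfrac4{\sqrt{\kappa_0}},\ 1-\dfrac4{\kappa_0}\Big)&\text{if }\kappa_0>4.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The transition in (3) is of the type discovered in \cite{BBP}. Once the model has been reduced to \eqref{eq:spiked} below, we follow the usual analysis of rank one perturbations \cite{BGN}.

\begin{proof}
The definitions give
\begin{equation}\label{eq:ratio}
\frac tw=\frac\rho{1+|\eta|},\qquad \rho\ge d\ge\kappa^{1/3},\qquad \frac{|\eta|}\rho=|1-2t|\sqrt{\frac{1-t}\kappa}.
\end{equation}

(1) If $\kappa\to\infty$, then $t/w\to\infty$ and Theorem \ref{thm:uniform} gives the claim. If $\kappa$ is bounded on a subsequence, then $t^3=\kappa/(k^4n^2)\to0$ on it, so $t/w$ is bounded. By Theorem \ref{thm:uniform}, $(\lambda_1-\lambda_2)/w$ is then tight. Proposition \ref{prop:width} shows that $\lambda_2-\lambda_{k^2}$ is not $o(\lambda_1-\lambda_2)$.

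(2) We have $\|\zeta\|\to0$ and $\|H+\Delta\|/\rho\to0$. By \eqref{eq:dec}, both $\xi$ and $\xi'=(\omega+\zeta)/\|\omega+\zeta\|$ are within $o(1)$ of $\omega$, up to a phase. Put $\rho'=\rho+\frac kn\tr S^2$. The variational principle gives
\[
\langle\xi',(H+\Delta)\xi'\rangle\le\lambda_{\max}(\widehat Z)-\rho'\le\langle\xi,(H+\Delta)\xi\rangle .
\]
Since $\tr S^2\to1$ and $\langle\omega,S_i\omega\rangle=\tr S=0$, we obtain
\[
\lambda_{\max}(\widehat Z)=\rho+\frac kn+\langle\omega,X\omega\rangle+o(1+|\eta|).
\]
Let $\psi$ be the matrix $kE$ tensored with the vacuum; it is a unit vector. By \eqref{eq:compress}, Proposition \ref{prop:normal} and Lemma \ref{lem:rel}(2),
\[
\iota^{-1}(EX\iota\psi)=\Pi ET\psi+o(1)=o(1).
\]
But $EX\iota\psi=\langle\omega,X\omega\rangle\,kE$, so $\langle\omega,X\omega\rangle\to0$ in $L^2$. Multiplying by $(1-t)/N$ and adding $\gamma_2$ gives the formula for $\lambda_1$.

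(3) Here $t\to0$ and $\eta^4\sim(dn/k)/\kappa\to\infty$. Thus $a=1$, $c=0$ and $w\sim(dk^3n)^{-1/2}$. Also $\gamma_2-k^{-2}=-t/k^2=o(w)$. The statement on $\lambda_2$ follows from Theorem \ref{thm:bulk}.

We have $\|\zeta\|^2\le\frac kn\|S\|^2\to0$, and $\rho/\eta\to y_0:=\sqrt{\kappa_0}$ by \eqref{eq:ratio}. So \eqref{eq:dec} and \eqref{eq:XS} give
\begin{equation}\label{eq:spiked}
\big\|\widehat Z/\eta-(S_1+S_2+y_0E)\big\|\to0 .
\end{equation}
Fix $y\ge0$. The largest eigenvalue of $S_1+S_2+yE$ is at least $2\lambda_{\max}(S)$, which tends to $4$. Since $(S_1+S_2)\ket{f(S)}=\ket{2Sf(S)}$, a number $u>2\lambda_{\max}(S)$ is an eigenvalue exactly when
\[
y\,\tr(u-2S)^{-1}=1 .
\]
This trace decreases in $u$. For $u>4$ it converges to $(u-\sqrt{u^2-16})/8$, which decreases from $1/2$ to $0$. The largest eigenvalue therefore converges to
\[
\Lambda(y)=\begin{cases}4&\text{if }y\le2,\\ y+4/y&\text{if }y>2.\end{cases}
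\]
Together with \eqref{eq:spiked}, this gives the limit of $\lambda_1$.

Finally, testing $S_1+S_2+yE$ against $\xi$ shows that, for every fixed $y\ge0$,
\[
\Lambda(y)\ge\Lambda(y_0)+(y-y_0)|\langle\xi,\omega\rangle|^2-o(1).
\]
The function $\Lambda$ is differentiable. Letting $y$ approach $y_0$ from both sides gives $|\langle\xi,\omega\rangle|^2\to\Lambda'(y_0)$. For $y_0=0$, the right side alone suffices, since $\Lambda'(0)=0$.
\end{proof}

\subsection{Equal input and output dimensions, and discussion}
Consider the channels $\M_d(\C)\to\M_d(\C)$ of \cite{CN1,CN3,CN4}, with an environment of dimension $d_E$, and let $d,d_E\to\infty$. Then $t=1/d_E$ and \eqref{eq:H} holds. If $d_E\le d$, then $\eta\to0$ and $\kappa\to\infty$. If $d_E\ge d$, then $k=d$ and $n=d_E$, so $\eta\sim\sqrt{d_E}/d$ and $\kappa=d^4/d_E$. Theorem \ref{thm:bulk} gives the following shapes for the lower spectrum.
\begin{center}
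\begin{tabular}{l|l}
environment & limiting law\\ \hline
$d_E\ll d$, or $d\ll d_E\ll d^2$ & semicircle\\
$d_E/d$ has a limit in $(0,\infty)$ & Marchenko--Pastur\\
$d_E/d^2$ has a limit in $(0,\infty)$ & $a(\sfs_1+\sfs_2)+(1-a)\sfs$, with $0<a<1$\\
$d_E\gg d^2$ & $\sfs_1+\sfs_2$
\end{tabular}
\end{center}
The scale $d_E\asymp d^2$, at which the leading moments of \cite{CN4} stop detecting the large eigenvalue, thus marks a change in the shape of the lower spectrum. The large eigenvalue itself remains isolated far beyond it, up to $d_E\sim d^4/4$.

Two situations fall outside \eqref{eq:H}. If $k$ is bounded, Theorem \ref{thm:uniform} and Corollary \ref{cor:iff} still apply. If $k\to\infty$ while $m$ and $n/k$ are both bounded, Proposition \ref{prop:width} and Theorem \ref{thm:threshold}(1) apply as well. In that case the terms of order $m^{-1/2}$ in Proposition \ref{prop:normal} can no longer be discarded, and we have not determined the exact edges.

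\end{document}
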